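# The Regret of Meta-Learned Caching Is Quadratic in the Task Similarity Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a bipartite caching network that serves $M$ tasks of $T$ adversarial requests each, where the best configurations of the tasks lie within Euclidean distance $D^*$ of one another. Narasimha, Kalathil and Shakkottai obtained a task averaged regret of order $D^*\sqrt T$, which is optimal for general online convex meta learning. We show that it is not optimal for caching. When the best configurations are unique, or ties are broken at extreme points, the minimax regret on every fixed network with caches of size $C$ is of order $(D^*)^2\sqrt{(T/C)\log(1+C/(D^*)^2)}+\sqrt{CT}/M$, once $T$ exceeds $C$ by a logarithmic factor. Up to a logarithm, task similarity therefore multiplies the regret by $(D^*/D)^2$ rather than $D^*/D$, where $D$ is the diameter of the configuration set. Our policy is deterministic, and its guarantee does not depend on the library size. For one cache we determine the order of the regret for all $T\ge 2C$, and the asymptotic leading constant. We also treat unknown similarity, replacement costs and elastic demand.**

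***Index Terms*— Caching, content distribution, meta learning, minimax regret, online convex optimization (OCO).**

## I. Introduction

The files worth keeping at an edge cache change from one batch of requests to the next, but often only a few change at a time. Narasimha, Kalathil and Shakkottai [1] model this as meta learning. Each batch is a task, the policy competes with the best configuration of each task, and these configurations lie in a set of diameter $D^*$. The leading term of their main theorem is

$$D^*\|w\|_\infty\sqrt{d_{\max}T},\tag{1}$$

where $\|w\|_\infty$ is the largest edge weight and $d_{\max}$ is the largest number of caches that a user can reach. For one cache whose best contents change by $k$ files, (1) equals $\sqrt{2kT}$.

There is a reason to expect less. A file whose place in the cache is in doubt competes with the $C$-th most popular file, which receives at most $T/C$ requests. Resolving the doubt should cost about $\sqrt{T/C}$, so $k$ replacements should cost about $k\sqrt{T/C}$. The difficulty is that the policy does not know which files will change, and it must avoid paying this price for all the others. We show that this can be done, on any network, at the cost of a logarithmic factor that is necessary.

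### A. Main Results

Theorem 1 holds under the hypotheses of [1]. Apart from a universal constant and a term independent of $T$, it replaces $d_{\max}$ in (1) by

$$d^*=\rho\log(1+d_{\max}/\rho)<d_{\max}.$$

Here $\rho$ measures the fraction of a cache that changes between tasks. If the best configurations store whole files, one may take $\rho\le (D^*)^2/C$. Corollary 1 obtains the same estimate, up to a constant of the network, whenever the best configurations are unique or are chosen at extreme points. The bound is then quadratic in $D^*$.

Theorem 2 shows that this is the minimax rate on every fixed network. For one cache it also covers short tasks and identifies the leading constant $\sqrt2$. We further show that constant-step gradient ascent from the previous optimum cannot attain this rate, and that a quadratic bound fails if ties may be broken arbitrarily.

Theorem 3 requires no knowledge of the similarity and depends only on the average change between tasks. Corollaries 2 and 3 cover the smoothed and elastic problems of [1].

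### B. Related Work

Paschos et al. [2] introduced gradient ascent for bipartite caching. Later work established lower bounds [3], analyzed mirror descent [4], and used predictions of individual requests [5].

In general OCO, Khodak, Balcan and Talwalkar [6] prove a task averaged regret of order $D^*\sqrt T$ and a matching lower bound. They also discuss starting each task at the previous optimum, as we do. Subsequent algorithms learn the similarity and replace the diameter by an average deviation [7], [8]. These bounds remain linear in the deviation. The per-coordinate step sizes of [7] can help when the same coordinates change in every task, which we do not assume. The lower bound of [6] uses arbitrary Lipschitz losses, so it does not apply to caching.

The closest precedent for our rate is due to Nie, Kotłowski and Warmuth [9], who build on [10]. In caching terms, they show that one cache with a library of only $C+k$ files, $k\le C$, has minimax regret of order $k\sqrt{(T/C)\log(1+C/k)}$ for large $T$. Their upper bound thus requires the $k$ possible newcomers to be named in advance. We obtain the same order when the newcomers are unknown members of an arbitrarily large library, and on networks. Lemma 4 below is their tournament argument, with explicit constants and a wider range of $T$.

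Our update uses known ingredients. Its two-sided exponential link belongs to the EG$^\pm$ and hyperbolic entropy family [11], [12]. Its damping is a second-order correction of the kind used in [13], [14], and Jacobsen and Cutkosky [15] combine a similar link and correction. The new step is to show that the capacity constraint limits the accumulated update of *every* file to about $T/C$ steps, however often that file is requested.

## II. Problem Formulation

**Network:** We use the model of [1]. There are $J$ caches of integer capacity $C$ and a library of $N$ files. User $i$ reaches cache $j$ with weight $w^{i,j}\ge0$, where $w^{i,j}=0$ if there is no edge. Each user has at most $d:=d_{\max}$ edges. We normalize $\|w\|_\infty=1$; in general all bounds are multiplied by $\|w\|_\infty$.

**Caching:** Cache $j$ stores a fraction $y^{n,j}$ of file $n$. The configuration set is

$$\mathcal Y=\Big\{\mathbf y\in[0,1]^{N\times J}:\ \sum_n y^{n,j}\le C\text{ for all }j\Big\}.$$

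Its diameter is at most $D:=\sqrt{2JC}$. We write $\mathbf y^j$ for the contents of cache $j$.

**Utility:** In slot $t$ of task $m$, the policy chooses $\mathbf y_{t,m}\in\mathcal Y$, and then one user $i$ requests one file $n$. The utility is the maximum of $\sum_jw^{i,j}z^j$ over routings with $0\le z^j\le y^{n,j}$ and $\sum_jz^j\le1$. Routing in decreasing order of weight maximizes all the sums $\sum_{j:w^{i,j}\ge a}z^j$ simultaneously. Hence

$$f_{t,m}(\mathbf y)=\int_0^1\min\{1,S_a(\mathbf y)\}\,da,\qquad S_a(\mathbf y):=\sum_{j:\,w^{i,j}\ge a}y^{n,j}.\tag{2}$$

**Regret:** As in [1], a maximizer $\mathbf y_m^*$ of $\sum_tf_{t,m}$ becomes available when task $m$ ends. The regret of task $m$ and the task averaged regret are

$$R_m=\sum_{t=1}^T\big[f_{t,m}(\mathbf y_m^*)-f_{t,m}(\mathbf y_{t,m})\big],\qquad \bar R=\frac1M\sum_{m=1}^MR_m.$$

**Task similarity:** We only need consecutive optima to be close.

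*Definition 1:* The tasks are $(D^*,\Delta,\sigma)$-similar if, for every $m\ge2$, the difference $\mathbf v=\mathbf y_m^*-\mathbf y_{m-1}^*$ satisfies

$$\|\mathbf v\|_2\le D^*,\qquad \|\mathbf v\|_1\le\Delta,\qquad \max_j\|\mathbf v^j\|_1\le\sigma C.$$

Since $\|\mathbf v\|_2^2\le\|\mathbf v\|_1$ and $\|\mathbf v^j\|_1\le2C$, we take $0<(D^*)^2\le\Delta$ and $0<\sigma\le2$.

The values $\Delta=2JC$ and $\sigma=2$ are always valid, so Definition 1 adds no restriction to the hypothesis of [1].

*Definition 2:* An optimum is *basic* if it is an extreme point of the set of maximizers of its task.

Every task has a basic optimum. Unique optima, whole-file optima and lexicographically first optima are all basic.

## III. Meta Learning with Anchored Updates on a Bipartite Network

We first reduce the network problem to a linear problem at each cache. We then analyze one cache and sum the resulting bounds. The task index is dropped when it is fixed.

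*Lemma 1:* For the request $(i,n_t)$ in slot $t$, there are numbers $g_t^j\in[0,1]$ such that, for all $\mathbf u\in\mathcal Y$,

$$f_t(\mathbf u)-f_t(\mathbf y_t)\le\sum_jg_t^j\big(u^{n_t,j}-y_t^{n_t,j}\big),\qquad \sum_jg_t^j\le d,\qquad \sum_jg_t^jy_t^{n_t,j}\le1.$$

*Proof:* Let $g_t^j=\int_0^{w^{i,j}}\mathbf 1\{S_a(\mathbf y_t)<1\}\,da$. The first inequality is the supergradient inequality for $\min\{1,\cdot\}$, integrated over $a$. The second follows from $g_t^j\le w^{i,j}$. The third sum equals $\int_0^1S_a(\mathbf y_t)\mathbf 1\{S_a(\mathbf y_t)<1\}\,da\le1$. ∎

Fix a cache and suppress $j$. The cache is given a feasible *anchor* $\Phi$ and keeps a real score $\xi^n$ for each file. A score $z$ corresponds to the stored fraction

$$Y_n(z)=\min\big\{1,\max\{0,\Phi^n+h(z)\}\big\},\qquad h(z)=\epsilon\,\mathrm{sgn}(z)\,(e^{|z|}-1),$$

where $\mathrm{sgn}(0)=0$. A file therefore moves slowly near its anchor value and faster as it departs from it.

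**Algorithm 1** Anchored update at one cache during one task

1. Input: anchor $\Phi$, scale $\epsilon$, step size $\eta$, damping $\kappa$. Set all scores to $0$.
2. For $t=1,\dots,T$:
   - Store $y_t^n=Y_n(\xi^n)$ for all $n$. Observe $n_t$ and $g_t$.
   - *Raise.* If $y_t^{n_t}<1$, add $s_t=\eta g_t\big(1-\kappa\,\mathrm{sgn}(\xi^{n_t})\big)$ to $\xi^{n_t}$.
   - *Lower.* Subtract from every score the least $\lambda_t\ge0$ for which $\sum_nY_n(\xi^n-\lambda_t)\le C$.

The number $\lambda_t$ exists because each $Y_n$ is continuous, nondecreasing, and zero for sufficiently negative scores. For a vector $\mathbf v$, define

$$\Psi_\epsilon(\mathbf v)=\sum|v|\log(1+|v|/\epsilon),$$

where the sum runs over the coordinates $v$ of $\mathbf v$.

*Lemma 2:* Let $0<\epsilon\le2$ and $0<\eta,\kappa\le1/8$. Put

$$L=\log(1+1/\epsilon),\qquad \mu=\frac{\eta(1+\kappa)^3e^{\eta(1+\kappa)}}{2(1-\kappa)}.$$

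Then $\mu\le\eta$. For any sequence with $g_t\in[0,1]$, let $G=\sum_tg_t$ and $H=\sum_tg_ty_t^{n_t}$. For every feasible $\mathbf u$, with $\mathbf v=\mathbf u-\Phi$, Algorithm 1 satisfies

$$\begin{aligned}&\sum_tg_t(u^{n_t}-y_t^{n_t})+\frac{\kappa-\mu}{3\eta}\sum_t\|\mathbf y_{t+1}-\mathbf y_t\|_1\\&\qquad\le\frac{\Psi_\epsilon(\mathbf v)}\eta+\kappa\epsilon G+\kappa\,\frac{1+\kappa}{1-\kappa}\,\frac{\|\mathbf v\|_1H}{C}+\frac{3\kappa}{\eta}L\|\mathbf v\|_1,\end{aligned}\tag{3}$$

provided that $\kappa\ge\mu$.

*Proof:* The ratio $\mu/\eta$ is largest at $\eta=\kappa=1/8$, where it is below $0.94$.

Call a slot *active* if $y_t^{n_t}<1$. An inactive slot leaves the scores unchanged and contributes at most zero to the left side of (3). From now on, sums over $t$ run over active slots. Define

$$x_t=y_t^{n_t}-\Phi^{n_t},\qquad e_t=(|x_t|+\epsilon)(e^{s_t}-1-s_t),$$

$$Z=\sum_tg_t(|x_t|+\epsilon),\qquad E=\sum_te_t,\qquad \Lambda=\sum_t\lambda_t,\qquad G_n=\sum_{t:\,n_t=n}g_t.$$

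Since $e^s-1-s\le s^2e^s/2$ for $s\ge0$, and $0\le s_t\le(1+\kappa)\eta g_t$, we have

$$\frac{1+\kappa}{1-\kappa}\,E\le\eta\mu Z.\tag{4}$$

*Step 1: a potential.* Let

$$P_{\mathbf u}(\xi)=\sum_n\int_0^{\xi^n}\big(Y_n(z)-u^n\big)\,dz.$$

It starts at zero. Its $n$-th term is convex in $\xi^n$ and is minimized at $z_n=h^{-1}(v^n)$, where $|z_n|=\log(1+|v^n|/\epsilon)$. The minimum equals $\int_0^{z_n}(Y_n(z)-\Phi^n)\,dz-v^nz_n$, and this integral is nonnegative. Therefore

$$P_{\mathbf u}(\xi)\ge-\Psi_\epsilon(\mathbf v)\quad\text{for every }\xi.\tag{5}$$

Almost everywhere, $0\le Y_n'\le|Y_n-\Phi^n|+\epsilon$. By Gronwall's inequality, raising the requested score by $z\ge0$ increases the stored fraction by at most $(|x_t|+\epsilon)(e^z-1)$. Integrating over $z\in[0,s_t]$ shows that the raise increases $P_{\mathbf u}$ by at most $s_t(y_t^{n_t}-u^{n_t})+e_t$.

While the scores are being lowered, $\sum_nY_n$ is at least $C$. The total change of $P_{\mathbf u}$ in an active slot is thus at most

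$$s_t(y_t^{n_t}-u^{n_t})+e_t-\lambda_t\big(C-\|\mathbf u\|_1\big).\tag{6}$$

*Step 2: the comparator.* Either $x_t=0$, or $x_t$ has the sign of $\xi^{n_t}$. Since $y_t^{n_t}-u^{n_t}=x_t-v^{n_t}$,

$$s_t(y_t^{n_t}-u^{n_t})\le\eta g_t(y_t^{n_t}-u^{n_t})-\eta\kappa g_t|x_t|+\eta\kappa g_t|v^{n_t}|.$$

Sum (6), discard its last term, and use (5) and $\sum_tg_t|x_t|\ge Z-\epsilon G$. This gives

$$\eta\sum_tg_t(u^{n_t}-y_t^{n_t})+\eta\kappa Z\le\Psi_\epsilon(\mathbf v)+\eta\kappa\epsilon G+\kappa\|\mathbf v\|_1\max_n\eta G_n+E.\tag{7}$$

*Step 3: no file is raised much.* Apply (5) and (6) to the empty configuration $\mathbf u=\mathbf 0$. Since $\Psi_\epsilon(-\Phi)\le CL$, we obtain

$$C\Lambda\le CL+(1+\kappa)\eta H+E.$$

Because $h(L)=1$, a score is raised only when it is below $L$. No score ever exceeds $L+2\eta$. The final score of file $n$ is the sum of its raises minus $\Lambda$, and its raises total at least $(1-\kappa)\eta G_n$. Hence, for every $n$,

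$$(1-\kappa)\eta G_n\le L+2\eta+\Lambda\le2(L+\eta)+\frac{(1+\kappa)\eta H+E}{C}.\tag{8}$$

*Step 4: conclusion.* Insert (8) into (7). Since $\|\mathbf v\|_1\le2C$, the total coefficient of $E$ is at most $(1+\kappa)/(1-\kappa)$, so (4) applies. Also $2(L+\eta)/(1-\kappa)\le3L$, because $L\ge\log(3/2)$. Dividing by $\eta$ proves (3) with $(\kappa-\mu)Z$ in place of the movement term.

Finally, the lowering removes no more content than the raise added. Thus

$$\|\mathbf y_{t+1}-\mathbf y_t\|_1\le2(|x_t|+\epsilon)s_te^{s_t}\le3\eta g_t(|x_t|+\epsilon).$$

The total movement is at most $3\eta Z$, and (3) follows. ∎

**Theorem 1:** Consider any bipartite network and any $(D^*,\Delta,\sigma)$-similar tasks. Put

$$\rho=\frac{\sigma\Delta}{(D^*)^2},\qquad d^*=\rho\log\Big(1+\frac d\rho\Big),\qquad L=\log\Big(1+\frac d\sigma\Big).$$

A deterministic policy that knows $T$ and these parameters achieves

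$$\bar R\le\frac{D\sqrt{dT}}M+\min\Big\{D^*\sqrt{dT},\ \ 4D^*\sqrt{d^*T}+11\Delta L\Big\}.\tag{9}$$

*Proof:* The supergradients of Lemma 1 have Euclidean norm at most $\sqrt d$. Projected gradient ascent, started within distance $r$ of the comparator and run with step $r/\sqrt{dT}$, therefore has regret at most $r\sqrt{dT}$ [16]. Use it in the first task with $r=D$. If the first entry of the minimum is the smaller one, use it in every later task too, started at $\mathbf y_{m-1}^*$ with $r=D^*$.

Otherwise, in each task $m\ge2$, run Algorithm 1 at every cache with anchor $\mathbf y^{*,j}_{m-1}$ and $\kappa=\eta\le1/8$. Write $\mathbf v=\mathbf y_m^*-\mathbf y_{m-1}^*$, $\Delta_m=\|\mathbf v\|_1$ and $\sigma_m=\max_j\|\mathbf v^j\|_1/C$. By Lemma 1, the quantities $G$ sum to at most $dT$ over the caches, and the quantities $H$ sum to at most $T$. Summing (3) gives

$$R_m\le\frac{\Psi_\epsilon(\mathbf v)}\eta+\eta T\Big(\epsilon d+\frac97\sigma_m\Big)+3\Delta_m\log(1+1/\epsilon).\tag{10}$$

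Choose $\epsilon=\sigma/d$. Jensen's inequality and the monotonicity of $x\mapsto x\log(1+c/x)$ give, for $\mathbf v\ne\mathbf 0$,

$$\Psi_\epsilon(\mathbf v)\le\|\mathbf v\|_1\log\Big(1+\frac{\|\mathbf v\|_2^2}{\epsilon\|\mathbf v\|_1}\Big)\le\Delta\log\Big(1+\frac d\rho\Big)=:B.$$

The bound $\Psi_\epsilon(\mathbf v)\le B$ is trivial for $\mathbf v=\mathbf 0$. We have $\sigma B=(D^*)^2d^*$, and $B\le\Delta L$ because $\rho\ge\sigma$. With $\eta=\min\{1/8,\sqrt{B/(\sigma T)}\}$, inequality (10) yields

$$R_m\le\Big(1+\frac{16}7\Big)\sqrt{\sigma BT}+8B+3\Delta L\le4D^*\sqrt{d^*T}+11\Delta L.$$

Averaging over the tasks proves (9). ∎

We next express the bound in terms of $D^*$ alone.

*Lemma 3:* There is a constant $K\ge1$, depending only on the weighted graph, with the following property. If $D^*\ge1$, then basic optima of any two tasks at Euclidean distance at most $D^*$ are at $\ell_1$ distance at most $K(D^*)^2$. For whole-file optima, $K=1$ suffices.

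*Proof:* The last claim is immediate. For the first, consider the finitely many hyperplanes in $\mathbb R^J$ of the forms $x_j=0$, $x_j=1$ and $\sum_{j:w^{i,j}\ge a}x_j=1$. Call a point of $[0,1]^J$ a *corner* if it is the only common point of the hyperplanes through it. There are finitely many corners. Let $\nu$ be the least positive difference between coordinates of corners.

Let $\mathbf y$ be a basic optimum. Suppose its row $(y^{n,j})_j$ is not a corner. Then some $\mathbf b_n\ne\mathbf 0$ is parallel to all the hyperplanes through that row. Small moves along $\pm\mathbf b_n$ keep the row in the cube and, by (2), change the total utility linearly.

If $J+1$ rows were not corners, there would be a nontrivial relation $\sum_nc_n\mathbf b_n=\mathbf 0$ among their directions. Adding $\tau c_n\mathbf b_n$ to each of these rows preserves every cache load. For small $|\tau|$ the utility is affine in $\tau$ and maximal at $\tau=0$, so it is constant. This contradicts the extremality of $\mathbf y$.

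Two basic optima therefore both have corners in all but at most $2J$ rows. In the corner rows, each coordinate of their difference $\mathbf v$ satisfies $|v|\le v^2/\nu$. The other rows contain at most $2J^2$ coordinates. Hence

$$\|\mathbf v\|_1\le\|\mathbf v\|_2^2/\nu+\sqrt2\,J\|\mathbf v\|_2,$$

and $K=1/\nu+\sqrt2J$ works. ∎

**Corollary 1:** Suppose the optima are basic and consecutive optima are within distance $D^*$, where $1\le(D^*)^2\le2C$. Let $L^*=\log(1+dC/(D^*)^2)$. Then the policy of Theorem 1 achieves

$$\bar R\le\frac{D\sqrt{dT}}M+K(D^*)^2\Big(4\sqrt{\frac{TL^*}C}+11L^*\Big).\tag{11}$$

*Proof:* Take $\Delta=K(D^*)^2$ and $\sigma=\min\{2,\Delta/C\}$. Then $L\le L^*$ and $(D^*)^2d^*\le\sigma\Delta L\le\Delta^2L^*/C$. ∎

*Remarks:* The constant $K$ does not depend on $C$, $N$, $T$ or $M$, although it may be large for a large network with fractional optima. In the omitted range $(D^*)^2>2C$, we have $D^*/D>1/\sqrt J$, so the linear and quadratic rates agree on a fixed network.

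The transient term stated in [1] has order $(D^*)^2(1+\log M)/M$ and does not grow with $T$. Its derivation treats the arbitrary first initialization as lying within $D^*$ of $\mathbf y_1^*$. Without such a start, Theorem 2 shows that a term of order $\sqrt{CT}/M$ is unavoidable. If a start $\mathbf y_0^*$ is supplied for which Definition 1 also holds at $m=1$, the first term of (9) and (11) disappears.

## IV. The Minimax Regret

Let $\mathcal R$ be the least worst-case expected value of $\bar R$ over all policies, including randomized ones. The worst case is over task sequences with basic optima whose consecutive distances are at most $D^*$. "One cache" means one user and one cache joined by an edge of weight $1$. In that case the basic optima store whole files, because the utility is linear and $\mathcal Y$ has integral vertices.

*Lemma 4 (after [9]):* Draw $T$ independent uniform requests from $p$ files. Let $\theta=T/p\ge1$, let $1\le k\le p/2$ be an integer, and put $r=\lfloor\min\{\theta,\log_2(p/k)\}\rfloor$. In expectation, the $k$ least requested files receive at most $k\theta-\frac k4\sqrt{r\theta}$ requests in total.

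*Proof:* Form $k$ disjoint groups of $2^r$ files. Divide time into $r$ epochs, each of length at least $\lfloor T/r\rfloor\ge\max\{p,T/(2r)\}$. In each group, run a knockout tournament with one round per epoch. A match is won by the file with fewer requests in that epoch, with ties broken by bracket position.

In an epoch of length $\tau$, the difference $W$ of two counts has mean zero and variance $V=2\tau/p\ge\max\{2,\theta/r\}$. Its fourth moment is at most $V+3V^2\le4V^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt V/2$. The winner of a given match thus has expected count at most $\tau/p-\frac14\sqrt{\theta/r}$ in that epoch.

By symmetry, the count vectors listed by bracket position are independent across epochs. Which match of a given round supplies the champion is determined by the later vectors. The same bound therefore applies to the champion in every epoch. Sum over the epochs and the $k$ champions. ∎

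**Theorem 2:** Let $L^*=\log(1+dC/(D^*)^2)$ and $N\ge(d+1)C$.

(a) On any fixed network, if $8\le(D^*)^2\le2C$ and $T\ge(d+1)C\max\{1,L^*\}$, then

$$\mathcal R=\Theta\Big(\frac{\sqrt{CT}}M+(D^*)^2\sqrt{\frac{TL^*}C}\Big),$$

with constants depending only on the weighted graph.

(b) For one cache, if $2\le(D^*)^2\le2C$ and $T\ge2C$, then, with universal constants,

$$\mathcal R=\Theta\Big(\frac{\sqrt{CT}}M+(D^*)^2\min\Big\{\frac TC,\sqrt{\frac{TL^*}C}\Big\}\Big).$$

(c) For one cache and $(D^*)^2=2k$, with $k$ a positive integer, let $M\to\infty$, then $T\to\infty$, then $C/k\to\infty$. Then

$$\mathcal R=(1+o(1))\,(D^*)^2\sqrt{\frac{2T\log(C/k)}C}.$$

Parts (a) and (b) also hold when all the optima must lie in a set of diameter $D^*$, as in [1].

*Proof: Lower bounds in (a) and (b).* All requests come from one user who has an edge of weight $1$. Call the $\ell$ caches that this user reaches with weight $1$ the *top* caches. Let $w'<1$ be the user's next largest weight, or $0$ if there is none. If $w'>0$, fix a *reserve* cache of that weight. By (2), a request for file $n$ has utility at most

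$$w'+(1-w')\min\Big\{1,\sum_{j\text{ top}}y^{n,j}\Big\}.\tag{12}$$

Consider a task of independent uniform requests on $p=\ell C+k$ files, where $k\le C$. Store the $\ell C$ most requested files in the top caches, and the other $k$ in the reserve if there is one. This attains (12) and maximizes its sum over the task, so it is a whole-file optimum. By (12), any policy has expected utility at most $T-(1-w')kT/p$. Lemma 4 gives

$$\mathbb E R_m\ge\frac{(1-w')k}4\sqrt{r\theta}.\tag{13}$$

Use $k=C$ in the first task. Its expected regret is $\Omega(\sqrt{CT})$.

In every later task, use the $\ell C$ top files of $\mathbf y_1^*$ and $k$ fixed files among the other $C$ files of the first task. A whole-file optimum is obtained from $\mathbf y_1^*$ by at most $k$ exchanges, each of which changes at most four coordinates. Any two of these optima are at squared distance at most $8k$. For one cache they are all $C$-subsets of the same $C+k$ files, so the squared distance is at most $2k$.

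For (a), take $k=\lfloor(D^*)^2/8\rfloor$. Then $\theta\ge T/((d+1)C)\ge L^*$ and $\log_2(p/k)\ge L^*/d$, so $r\ge L^*/(2d)$. For (b), take $k=\lfloor(D^*)^2/2\rfloor$. Then $\theta\ge T/(2C)$ and $r\ge\frac12\min\{\theta,L^*\}$. Averaging (13) proves both lower bounds for $M\ge2$. For $M=1$ the first task suffices, since $(D^*)^2\sqrt{TL^*/C}\le\sqrt{2dCT}$.

*Upper bounds in (a) and (b).* If $T/C\ge L^*$, they follow from (11). It remains to treat one cache with $T/C<L^*$. Use gradient ascent in the first task.

In a later task, let $S$ and $S'$ be the previous and current optimal sets, and let $b=\min\{(D^*)^2,C\}$. Then $|S'\setminus S|\le b$. Store a fraction $1-b/C$ of each file in $S$. Store a file outside $S$ in full once it has received more than $T/C$ requests.

Such a file belongs to $S'$, since otherwise $S'$ would contain $C$ further files with more than $T/C$ requests each. The policy is therefore feasible. Relative to $S'$, it loses at most $bT/C$ on requests for $S$, and at most $T/C+1$ on each file of $S'\setminus S$. Hence $R_m\le3(D^*)^2T/C$.

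*Upper bound in (c).* Fix $\delta\in(0,1)$. Apply Lemma 2 with

$$\epsilon=2\delta k/C,\qquad L=\log(1+1/\epsilon),\qquad \eta=\sqrt{2CL/T},\qquad \kappa=(1+\delta)\eta/2.$$

Its hypotheses hold for large $T$, since $\mu/\eta\to1/2$. Using $\Psi_\epsilon(\mathbf v)\le2kL$ and $G,H\le T$, we get, for $m\ge2$ and $T\to\infty$,

$$R_m\le\big(1+(1+\delta)^2+o(1)\big)\,k\sqrt{2TL/C}.$$

Now $L\sim\log(C/k)$ as $C/k\to\infty$, and $\delta$ is arbitrary.

*Lower bound in (c).* Let the first task cycle through $C$ files. Given the previous optimal set $S$, add $\lceil\delta C\rceil$ other files, for a total of $p$. Draw $T_1=\lfloor(1-\delta)T\rfloor$ independent uniform requests from these files.

Fix $k$ disjoint groups of size $\lfloor C/k\rfloor$ in $S$, and $k$ disjoint groups of size $\lfloor\delta C/k\rfloor$ among the added files. Obtain $S'$ from $S$ by removing the least requested file of each group in $S$ and inserting the most requested file of each added group. Cycle through $S'$ in the remaining slots.

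In the first phase, no policy earns more in expectation than $S$ does. In the second phase, $S'$ serves every request. The expected regret against $S'$ is thus at least the expected difference between the first-phase counts of $S'$ and $S$.

As $T\to\infty$, the centered counts divided by $\sqrt{T_1/p}$ converge in law to $(\zeta_n-\bar\zeta)_n$, where the $\zeta_n$ are independent standard normals with average $\bar\zeta$. Bounded second moments give convergence of the expected difference, in which $\bar\zeta$ cancels. That difference is

$$(1+o(1))\,k\sqrt{T_1/p}\,\big(\gamma_{\lfloor C/k\rfloor}+\gamma_{\lfloor\delta C/k\rfloor}\big),$$

where $\gamma_q\sim\sqrt{2\log q}$ is the expected maximum of $q$ independent standard normals.

The set $S'$ is the unique optimum unless two first-phase counts differ by at least $\delta T/C-1$. By Hoeffding's inequality, this event has probability exponentially small in $T$. Conditioning on its complement makes every task admissible and changes the expected regret by $o(1)$. Let $C/k\to\infty$ and then $\delta\to0$. ∎

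*Remark (gradient ascent):* The improvement requires a change of algorithm. Take one cache, $k<C$, $N\ge C+T$, and $T$ a multiple of $4kC$. Start projected gradient ascent at the previous optimal set $S$ of $C$ files, with any constant step $\eta$. Put $\eta'=\min\{\eta,1\}$ and consider two tasks.

The first requests $k$ new files $T/(2k)$ times each and spends the other slots on $C-k$ files of $S$. A new file holds at most $q\eta$ after $q$ requests. The regret is therefore at least $\frac14\min\{T,k/\eta\}$.

The second alternates a block of $C$ previously unseen files with one pass through $S$, so its optimum is $S$. Each projection subtracts a common nonnegative amount from all coordinates and clips them to $[0,1]$. If these amounts total at least $\eta'/2$ over a block, each file of $S$ ends the block short by at least $\eta'/2$. Otherwise each new file retains at least $\eta'/2$, and capacity forces a total shortfall of at least $C\eta'/2$ on $S$. In both cases the next pass loses at least $C\eta'/2$, so the regret is at least $T\eta'/4$.

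For every $\eta$, one of these two tasks has regret at least $\sqrt{kT}/4$.

*Remark (ties):* Corollary 1 fails for arbitrary optima. Take one cache and $p=C+k$ files, with $4\mid p$ and $k\le p/4$. Draw $T/2$ uniform requests. Let $Q$ be the $p/4$ least requested files and $q$ their largest count. Bring every count in $Q$ up to $q$, which takes at most $qp/4\le T/6$ slots. Spend the remaining slots on one of the other $3p/4$ files.

Storing a fraction $1-4k/p$ of each file in $Q$, and the other $3p/4$ files in full, is then optimal and misses $kq$. All such configurations lie within $D^*=k\sqrt{8/p}$ of one another. Every policy misses at least $kT/(2p)$ in expectation. By the normal limit above, $T/(2p)-\mathbb Eq$ is asymptotic to $c\sqrt{T/(2p)}$ as $T\to\infty$ and then $p\to\infty$, where $c>0$ is the upper quartile of the standard normal. The regret is thus $\Omega(D^*\sqrt T)$. Fractional tie-breaking can make $D^*$ small without making the tasks easy, which is why Theorem 1 also uses $\Delta$.

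## V. Unknown Task Similarity

Let $\mathbf y_0^*\in\mathcal Y$ be arbitrary, and define $\Delta_m$ and $\sigma_m$ as in (10) for all $m\ge1$. We tune Algorithm 1 from running sums, in the manner of [17]. Put

$$\hat\Delta_m=\frac{2JC+\sum_{l<m}\Delta_l}M,\qquad \hat\sigma_m=\frac{2+\sum_{l<m}\sigma_l}M,\qquad L_m=\log\Big(1+\frac d{\hat\sigma_m}\Big).$$

In task $m$, use the anchor $\mathbf y_{m-1}^*$ and the parameters

$$\epsilon=\hat\sigma_m/d,\qquad \kappa=\eta=\min\Big\{\frac18,\sqrt{\frac{\hat\Delta_mL_m}{\hat\sigma_mT}}\Big\}.$$

These choices need $M$ and $T$, but no information about similarity. Write $\bar\Delta,\bar\sigma,\bar L$ for $\hat\Delta_M,\hat\sigma_M,L_M$.

**Theorem 3:** On every network and every task sequence, this policy satisfies

$$\bar R\le10\sqrt{\bar\Delta\bar\sigma\bar LT}+11\bar\Delta\Big(1+\log\Big(1+\frac{dJC}{\bar\Delta}\Big)\Big).$$

*Proof:* We have $\hat\sigma_m\le2$, so (10) applies, with $\Psi_\epsilon(\mathbf v)\le\Delta_mL_m$. Both $\hat\Delta_m$ and $\hat\sigma_mL_m$ are nondecreasing in $m$. With $U=\sqrt{\bar\Delta\bar\sigma\bar LT}$, this gives

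$$R_m\le\sqrt{\bar\sigma\bar LT}\,\frac{\Delta_m}{\hat\Delta_m^{1/2}}+U+\frac97\sqrt{\bar\Delta T}\,\sigma_m\sqrt{\frac{L_m}{\hat\sigma_m}}+11\Delta_mL_m.\tag{14}$$

Since $\Delta_m\le2JC$, we have $\hat\Delta_m\ge\frac1M\sum_{l\le m}\Delta_l$. For any nonnegative, nonincreasing function $\phi$, it follows that

$$\frac1M\sum_m\Delta_m\phi(\hat\Delta_m)\le\int_0^{\bar\Delta}\phi(x)\,dx.$$

The same holds for $\sigma_m$, $\hat\sigma_m$ and $\bar\sigma$. The first term of (14) therefore averages to at most $2U$.

For the third term, use $\log(1+d/x)\le\bar L+\log(\bar\sigma/x)$ on $(0,\bar\sigma]$. Cauchy–Schwarz with weight $x^{-1/2}$, together with $\bar L\ge\log(3/2)$, gives

$$\int_0^{\bar\sigma}\sqrt{\frac{\log(1+d/x)}x}\,dx\le2\sqrt{\bar\sigma(\bar L+2)}\le2\sqrt{6\bar\sigma\bar L}.$$

The third term thus averages to at most $7U$.

Finally, $\hat\Delta_m\le JC\hat\sigma_m$. The last term averages to at most $11\int_0^{\bar\Delta}\log(1+dJC/x)\,dx$, which is at most the last term of the theorem. ∎

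*Remark:* Suppose the optima store whole files, and let $V^2=\min_\Phi\frac1M\sum_m\|\mathbf y_m^*-\Phi\|_2^2$. Then $\bar\Delta\le4V^2+4JC/M$ and $\bar\sigma\le\bar\Delta/C$. For many tasks, the leading term is $O\big(V^2\sqrt{(T/C)\log(1+dC/V^2)}\big)$. The corresponding bound of [7] is $O(V\sqrt{dT})$.

## VI. Smoothed Problem

Suppose each update within a task costs $\beta\|\mathbf y_{t+1,m}-\mathbf y_{t,m}\|_1$, and that initialization is free, as in [1]. A bound for this cost also covers every $\ell_p$ cost with $p\ge1$.

**Corollary 2:** Let $A=1+3\beta$. In the setting of Theorem 1, Algorithm 1 can be tuned so that, in every task $m\ge2$, regret plus replacement cost is at most

$$4D^*\sqrt{Ad^*T}+11A\Delta L.$$

The first task obeys the same bound with $(D^*)^2=\Delta=2JC$ and $\sigma=2$, from any anchor.

*Proof:* Keep $\epsilon$ and $B$ from the proof of Theorem 1. Take $\eta=\min\{1/(8A),\sqrt{B/(A\sigma T)}\}$ and $\kappa=A\eta$. Since $\mu\le\eta$, the movement coefficient in (3) is at least $\beta$. Summing over the caches bounds regret plus cost by $B/\eta+\frac{16}7A\eta\sigma T+3A\Delta L$. Substitute $\eta$ and use $B\le\Delta L$. ∎

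## VII. Elastic Bipartite Caching and Distributed Updates

With elastic demand, a request $(i,n)$ has utility $\sum_jw^{i,j}y^{n,j}$. Each cache can then compute its gradient $g_t^j=w^{i,j}$, its update and its next anchor from the requests it sees.

**Corollary 3:** With elastic demand, Corollary 1 holds with $K=1$ on every network, and the caches need not communicate.

*Proof:* The utility is linear and $\mathcal Y$ has integral vertices, so basic optima store whole files. Take $\Delta=(D^*)^2$ and $\sigma=\Delta/C$. The first two inequalities of Lemma 1 still hold. The third was used only to bound $\sum_j\|\mathbf v^j\|_1H_j/C$ by $\sigma T$, where $H_j$ is the value of $H$ at cache $j$. That bound now follows from $H_j\le T$ and $\|\mathbf v\|_1\le\sigma C$. The rest of the proof is unchanged. ∎

## VIII. Conclusion

Task similarity is worth more in caching than in general online convex optimization, because the capacity constraint limits how long any one file can remain in doubt. With basic optima, the minimax task averaged regret on a fixed network is quadratic in $D^*$, up to the logarithmic factor determined above.

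Two constants remain open: the best dependence on the graph in Theorem 2(a), and the leading constant for one cache when all pairs of optima must be within $D^*$. Our results are worst-case guarantees, and we have not evaluated the policy on request traces.

## References

[1] D. Narasimha, D. Kalathil, and S. Shakkottai, "Meta-learning for fast adaption in caching networks," *IEEE/ACM Trans. Netw.*, doi: 10.1109/TNET.2024.3478853.

[2] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *Proc. IEEE INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," in *Proc. ACM SIGMETRICS*, 2020.

[4] T. Si Salem, G. Neglia, and S. Ioannidis, "No-regret caching via online mirror descent," in *Proc. IEEE ICC*, 2021.

[5] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

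[6] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Provable guarantees for gradient-based meta-learning," in *Proc. ICML*, 2019.

[7] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Adaptive gradient-based meta-learning methods," in *Proc. NeurIPS*, 2019.

[8] G. Denevi, D. Stamos, and M. Pontil, "Online parameter-free learning of multiple low variance tasks," arXiv:2007.05732, 2020.

[9] J. Nie, W. Kotłowski, and M. K. Warmuth, "Online PCA with optimal regret," *J. Mach. Learn. Res.*, vol. 17, no. 173, 2016. Conference version: arXiv:1306.3895.

[10] M. K. Warmuth and D. Kuzmin, "Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension," *J. Mach. Learn. Res.*, vol. 9, 2008.

[11] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, no. 1, 1997.

[12] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated gradient meets gradient descent," in *Proc. ALT*, 2020.

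[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[14] J. Steinhardt and P. Liang, "Adaptivity and optimism: An improved exponentiated gradient algorithm," in *Proc. ICML*, 2014.

[15] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," in *Proc. COLT*, 2022.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] P. Auer, N. Cesa-Bianchi, and C. Gentile, "Adaptive and self-confident on-line learning algorithms," *J. Comput. Syst. Sci.*, vol. 64, no. 1, 2002.
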